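# FedOPA: Towards Optimal Round Complexity of Federated Maximum Likelihood via Gradient Outer Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL), the aggregator receives gradients but no curvature information. FedLGA substitutes gradient outer products for the Hessian, appealing to Fisher's information identity. That identity is guaranteed only at the true parameter, so it is unclear whether it can reduce communication during training. We show that it can, and we determine by how much. For smooth, Lipschitz, convex losses on a domain of normalized diameter $R$, excess risk $\epsilon$ generally requires $\Theta(R/\sqrt\epsilon)$ rounds. Suppose the loss is a negative log-likelihood whose best fit is within Kullback–Leibler divergence $\beta$ of the data. Given enough devices and samples, our algorithm FedOPA needs only $\tilde{\mathcal O}(R\sqrt{1+\beta/\epsilon})$ rounds. For a correctly specified model, this is polylogarithmic in $1/\epsilon$. Devices send ordinary minibatch gradients, and the bound uses no strong convexity, third derivative, Hessian similarity or dimension factor. If only the risk is convex, the complexity is $\tilde\Theta(R(\epsilon+\beta)^{1/4}/\sqrt\epsilon)$. In both cases, local steps and exact Hessians cannot improve the dependence on $\epsilon$ and $\beta$ beyond logarithms. Finally, in the gradient-only protocol, about $1/\epsilon$ separately visible devices are necessary and sufficient for polylogarithmic rounds.

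## I. Introduction

Federated Learning trains one model on data held by many devices [2]. These devices differ both in their data and in how much they can compute before a deadline. It is therefore attractive to keep their task simple and to place any additional computation on the aggregator.

Li, Qu, Tang and Lu follow this approach in FedLGA [1]. Their aggregator corrects unfinished updates with a Taylor expansion, in which a gradient outer product replaces the Hessian. The justification is the information identity: for a log-likelihood, the expected outer product equals the expected Hessian. If this identity could be used throughout training, first-order messages would support second-order optimization.

There are three obstacles. The identity can fail away from the true parameter, or when the model is imperfect [5]. An averaged gradient has a different second moment from a single-sample gradient. Moreover, even an exact Hessian is usually useful only under a bound on third derivatives. The analysis in [1] bounds the correction error by an assumed Taylor remainder, and does not establish a saving in rounds due to the identity.

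This paper asks how many rounds the identity is worth. The benchmark is accelerated minibatch SGD [11], whose $R/\sqrt\epsilon$ rounds are optimal for general smooth convex losses [12], [13]. Our contributions are as follows.

- We prove a global form of the identity. For convex losses, the outer-product matrix and the Hessian agree up to a constant factor and an additive term proportional to the current Kullback–Leibler (KL) divergence. The Fisher matrix is also automatically stable under changes of the parameter.
- We propose Federated Outer-Product Acceleration (FedOPA). Up to logarithms, it multiplies the smoothness constant in the accelerated rate by $\epsilon+\beta$ when the losses are convex, and by $\sqrt{\epsilon+\beta}$ when only the risk is convex. We cover full and partial participation with unequal device speeds.
- We prove lower bounds that match the dependence on $\epsilon$ and $\beta$ up to logarithms. We also show that an aggregator which sees only the average gradient needs $\Omega(\epsilon^{-1/4})$ rounds, even for a correct model with convex losses.

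Sec. II formulates the problem, Sec. III develops FedOPA, and Sec. IV states the results. Sec. V discusses earlier work and Sec. VI concludes. All proofs are in the Appendix.

## II. Background and Problem Formulation

### A. Federated Learning Objective

Device $i\in\{1,\dots,N\}$ draws samples $z=(x,y)$ from a distribution $\mathcal D_i$. The model is a conditional density $p_w(y\mid x)$, with loss $\ell(w;z)=-\log p_w(y\mid x)$. The objective, assumed finite, is

$$
\min_{w\in\mathcal W} f(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad F_i(w)=\mathbb E_{\mathcal D_i}\,\ell(w;z).
$$

Here $\mathcal W\subset\mathbb R^d$ is compact and convex, with nonempty interior. Let $w^\star$ be a minimizer and $f^\star=f(w^\star)$.

Let $\mathcal P$ be the law of $(i,x,y)$ when $i$ is uniform and $(x,y)\sim\mathcal D_i$. Let $\mathcal Q_w$ have the same $(i,x)$-marginal, with $y\sim p_w(\cdot\mid x)$. Table I lists the remaining notation. We write $\|v\|_A^2=v^\top Av$.

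**Table I: Notation.**

| Symbol | Meaning |
|---|---|
| $H(w)=\mathbb E_{\mathcal P}\nabla^2\ell(w;z)$ | Hessian of $f$ |
| $G(w)=\mathbb E_{\mathcal P}[\nabla\ell(w;z)\nabla\ell(w;z)^\top]$ | outer-product matrix under the data |
| $J(w)=\mathbb E_{\mathcal Q_w}[\nabla\ell(w;z)\nabla\ell(w;z)^\top]$ | Fisher matrix under the model |
| $h(w)=\lVert\sqrt{d\mathcal P}-\sqrt{d\mathcal Q_w}\rVert_2$ | Hellinger distance |
| $E_i$ | gradients that device $i$ computes per round |
| $\bar E=N/\sum_iE_i^{-1}$ | harmonic mean of the $E_i$ |

### B. Problem Formulation

One round has three steps.

- **Step I.** The aggregator broadcasts one point $w\in\mathcal W$.
- **Step II.** Each participating device draws $E_i\ge1$ fresh samples and returns
$$g_i(w)=\frac1{E_i}\sum_{e=1}^{E_i}\nabla\ell(w;z_{i,e}).$$
- **Step III.** The aggregator uses all messages so far to choose its next point.

The message $g_i(w)$ is the limit of a normalized $E_i$-step local update as the local learning rate tends to zero. The aggregator knows the $E_i$, but has no data and no other access to the losses. We seek $\hat w\in\mathcal W$ such that $f(\hat w)-f^\star\le\epsilon\le1/2$ with probability at least $2/3$.

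## III. Proposed Algorithm: FedOPA

### A. Design Motivation

Differentiating $\int p_w(y\mid x)\,dy=1$ once and twice gives

$$
\mathbb E_{y\sim p_w(\cdot\mid x)}\nabla\ell(w;z)=0,\qquad \mathbb E_{\mathcal Q_w}\nabla^2\ell(w;z)=J(w). \tag{1}
$$

Thus both $H(w)$ and $G(w)$ become $J(w)$ when $\mathcal P$ is replaced by $\mathcal Q_w$. Training reduces the divergence between these two laws, and so improves the outer-product approximation. FedOPA uses this feedback by lowering its damping as the excess risk falls.

### B. Hessian Approximation

Let $\Sigma_i$ be the covariance of a single-sample gradient on device $i$. The mean of $g_ig_i^\top$ is $\nabla F_i\nabla F_i^\top+\Sigma_i/E_i$, which misses most of $\Sigma_i$. To recover it, the aggregator broadcasts the same point twice and combines the replies $g_i,g_i'$ into

$$
Z_i=g_ig_i^\top+\frac{E_i-1}{2}(g_i-g_i')(g_i-g_i')^\top. \tag{2}
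$$

This matrix is positive semidefinite, and $\frac1N\sum_i\mathbb EZ_i=G(w)$. Let $\hat G$ be the average of the $n$ matrices collected over several pairs of rounds. It can be stored as $2n$ vectors, so its memory cost is linear in $d$.

### C. Algorithm of FedOPA

Set $q=1$ if the individual losses are convex, and $q=1/2$ if only $f$ is. Starting from $\theta_0=R$, define

$$
\lambda_k=\max\{\theta_k,\theta_k^q\},\quad r_k=\sqrt{\theta_k/\lambda_k},\quad a_k=\frac{r_k}{2R},\quad \theta_{k+1}=(1-a_k)\theta_k .
$$

Let $S$ be the first index with $\theta_S\le\epsilon/20$. The damping is

$$
\gamma_k=\lambda_k+\beta^q+(\lambda_k/N^2)^{1/3},
$$

with the last term omitted under partial participation. Let $L$ be the least positive integer with $2^L\ge36LS$, and let $\delta=2^{1-L}$. The absolute constants $C_0,C_1$ come from Lemmas 2 and 3 below.

> **Algorithm 1: FedOPA, aggregator side.** Choose $w_0=v_0\in\mathcal W$. For $k=0,\dots,S-1$:
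>
> 1. Collect matrices (2) at $w_k$, in complete pairs of rounds, until $n\gamma_k\ge C_0\log^2(40nS)$. Set $B_k=\hat G+\gamma_kI$.
> 2. Define
> $$\varphi_k(v)=\frac{f((1-a_k)w_k+a_kv)-f^\star}{\theta_{k+1}}+\frac{\|v-v_k\|^2}{2R^2},$$
> $$\mathcal V_k=\{v\in\mathcal W:\ a_k^2\|v-w_k\|_{B_k}^2\le C_1\gamma_kr_k^2\}.$$
> 3. For $0\le j\le L$, let $v^{(j)}$ denote the output of an independent run of accelerated SGD (Fact 1) on $\varphi_k$ over $\mathcal V_k$. Each run starts at $w_k$, uses the norm $\|\cdot\|_{B_k}$ with the parameters in Appendix A, and targets expected error $2^{-j}\delta$.
> 4. Draw independent $\xi_j\sim\mathrm{Bernoulli}(2^{-j})$. Executing only the runs that are needed, set
> $$w_{k+1}=(1-a_k)w_k+a_kv^{(0)},$$
> $$v_{k+1}=\Pi_{\mathcal W}\Big(v^{(0)}+\sum_{j=1}^L2^j\xi_j\,(v^{(j)}-v^{(j-1)})\Big).$$
>
> Output $w_S$.

Here $\Pi_{\mathcal W}$ is Euclidean projection. A stochastic gradient of $\varphi_k$ costs one round and does not require $f^\star$. The outer loop is a contracting proximal method [18], and Step 4 adapts the bias reduction of [19].

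## IV. Convergence Analysis

**Assumption 1** *(Smooth likelihood).* The set $\mathcal W$ has diameter at most $R$, where $R\ge1$. On $\mathcal W$, each $p_w(\cdot\mid x)$ is a probability density and each $\ell(\cdot;z)$ is $C^2$, with $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1$.

**Assumption 2** *(Model error).* $\mathrm{KL}(\mathcal P\|\mathcal Q_{w^\star})\le\beta$ for a known $\beta\in[0,1]$.

**Assumption 3** *(Convexity).* Either every $\ell(\cdot;z)$ is convex ($q=1$), or $f$ is convex ($q=1/2$).

The unit bounds are a normalization. Gradient bound $b$, Hessian bound $b^2$ and diameter $D$ correspond to $R=bD$. The case $q=1$ includes logistic and softmax regression, conditional random fields, and linear regression with logistic noise, all with bounded features. Feature distributions may differ arbitrarily across devices.

Throughout, $c,C$ are positive absolute constants, and $\tilde{\mathcal O}$ hides only powers of $\log(R/\epsilon)$. Squared Hellinger distance is at most the KL divergence, so

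$$
h(w)^2\le\min\{2,\ \beta+f(w)-f^\star\}. \tag{3}
$$

The upper bounds rest on three lemmas, proved in Appendix E.

**Lemma 1** *(Global information identity).* Let Assumption 1 hold, let $u,w\in\mathcal W$, and let $v$ be a unit vector.

(a) $\big|\|v\|_{G(w)}-\|v\|_{J(w)}\big|\le h(w)$.

(b) $\|H(w)-J(w)\|\le2h(w)$, and $\|v\|_{J(u)}\le e^{\|u-w\|/2}\big(\|v\|_{J(w)}+\|u-w\|\big)$.

(c) If the losses are convex, then
$$\big|\|v\|_{H(w)}-\|v\|_{J(w)}\big|\le h(w),\qquad J(u)\preceq e^{3\|u-w\|}J(w).$$

**Lemma 2** *(Estimation).* There is an absolute $C_0$ such that, for $p\in(0,1)$ and $n\gamma\ge C_0\log^2(4n/p)$, the matrix $B=\hat G+\gamma I$ satisfies

$$
\tfrac12\big(G(w)+\gamma I\big)\preceq B\preceq2\big(G(w)+\gamma I\big) \tag{4}
$$

with probability at least $1-p$.

**Lemma 3** *(Trust region).* Let Assumptions 1–3 hold. Take $\theta>0$, $\lambda=\max\{\theta,\theta^q\}$, $r^2=\theta/\lambda$ and $\gamma\ge\lambda+\beta^q$. Suppose that $f(w)-f^\star\le20\theta$ and that $B$ satisfies (4). There are absolute $C_1,C_2$ such that, for every $u\in\mathcal W$ with $\|u-w\|\le r$:

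(i) if $f(u)-f^\star\le20\theta$, then $\|u-w\|_B^2\le C_1\gamma r^2$;

(ii) if $\|u-w\|_B^2\le C_1\gamma r^2$, then $h(u)^{2q}\le C_2\gamma$ and $C_2^{-1}B\preceq H(u)+\gamma I\preceq C_2B$.

### A. Convergence Analysis for Full Participation

**Theorem 1.** Under Assumptions 1–3, with probability at least $2/3$, FedOPA reaches excess risk at most $\epsilon$ within

$$
T=\tilde{\mathcal O}\left(\frac{R(\epsilon+\beta)^{q/2}}{\sqrt\epsilon}+\frac{R}{N^{1/3}\epsilon^{(3-q)/6}}+\frac{R^2}{N\bar E\epsilon^2}\right) \tag{5}
$$

rounds.

*Proof.* See Appendix A.

**Corollary 1.** Suppose the losses are convex, $\beta\le\epsilon$, $N\ge1/\epsilon$ and $N\bar E\ge R/\epsilon^2$. Then $R\cdot\mathrm{polylog}(R/\epsilon)$ rounds suffice.

**Remark 1.** Accelerated minibatch SGD also pays the last term of (5). Hence the saving in rounds costs at most logarithmic factors in samples. Device speeds appear only in this term. If a fraction $\rho$ of devices computes $E'$ gradients and the others compute $E$, then $1/\bar E=(1-\rho)/E+\rho/E'$.

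### B. Convergence Analysis for Partial Participation

Now each round samples $K$ devices uniformly with replacement, with an independent minibatch for each draw. The two rounds used in (2) share the same devices.

**Theorem 2.** Under Assumptions 1–3, with probability at least $2/3$, FedOPA reaches excess risk at most $\epsilon$ within

$$
T=\tilde{\mathcal O}\left(\frac{R(\epsilon+\beta)^{q/2}}{\sqrt\epsilon}+\frac{R^2(\epsilon+\beta+1/\bar E)}{K\epsilon^2}\right)
$$

rounds.

*Proof.* See Appendix B.

**Remark 2.** No separate bound on gradient dissimilarity is needed. The first identity in (1) controls it through the divergence in (3).

### C. Lower Bounds

The first lower bound allows a much stronger protocol. In a *local-oracle algorithm*, messages are arbitrary, and each device may make $Q$ adaptive queries in $\mathcal W$ per round. A query returns the value, gradient and Hessian of the loss on a new or previously drawn sample. The algorithm may be randomized, and accesses the losses only through these queries.

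**Theorem 3.** Let $N\ge2$, $T,Q,R\ge1$, $\beta\in[0,1]$ and $\omega=\min\{1,R^2/T^2\}$. For each $q\in\{1,1/2\}$ and each $T$-round local-oracle algorithm, there is an instance satisfying Assumptions 1–3 on which, with probability at least $2/3$,

$$
f(\hat w)-f^\star\ge
\begin{cases}
c\,\beta\omega/\log(2RNQT), & q=1,\\[2pt]
c\,(\sqrt\beta\,\omega+\omega^2), & q=1/2.
\end{cases}
$$

*Proof.* See Appendix C.

**Theorem 4.** Fix any $N,T\ge1$ and any $E_1,\dots,E_N$. For each randomized $T$-round aggregator in the protocol of Sec. II-B with full participation, there is an instance with convex losses, $\beta=0$ and $R=1$ on which, with probability at least $2/3$,

$$
f(\hat w)-f^\star\ge\frac{c}{(N+T)T^3}.
$$

*Proof.* See Appendix D.

**Table II: Rounds for small $\epsilon$, with enough devices and samples.**

| Loss class | Method | Rounds | Lower bound |
|---|---|---|---|
| General smooth convex | Accelerated SGD [11] | $R/\sqrt\epsilon$ | Matching [12], [13] |
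| Likelihood, convex risk | FedOPA | $\tilde{\mathcal O}\big(R(\epsilon+\beta)^{1/4}/\sqrt\epsilon\big)$ | Matching up to logarithms for all $\beta$ |
| Likelihood, convex losses | FedOPA | $\tilde{\mathcal O}\big(R\sqrt{1+\beta/\epsilon}\big)$ | Matching up to logarithms for $\beta\ge C\epsilon\log(2RNQ/\epsilon)$ |

**Remark 3.** Theorem 4 gives $T=\Omega(\min\{(N\epsilon)^{-1/3},\epsilon^{-1/4}\})$. For $q=1$, constant $R$ and $N\ge\epsilon^{-1/4}$, this matches the second term of (5). In particular, the condition $N\ge1/\epsilon$ in Corollary 1 is necessary up to logarithms.

**Remark 4.** The devices in Theorem 4 are identically distributed. With equal $E_i$, observing only their average is the case $N=1$ with a larger batch. Such an aggregator needs $\Omega(\epsilon^{-1/4})$ rounds, whatever momentum or preconditioner it uses. Secure aggregation of the gradients can therefore raise the round complexity from polylogarithmic to polynomial in $1/\epsilon$.

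## V. Related Works

Outer products have replaced Hessians in likelihood maximization since Berndt, Hall, Hall and Hausman [3]. Zheng et al. [4] use them for delay compensation, on which FedLGA builds. Kunstner, Balles and Hennig [5] explain why the substitution can fail. Thomas et al. [6] bound the differences among the three matrices by a $\chi^2$ divergence, and the first estimate in Lemma 1(b) is of that type. Recent federated methods also use Fisher matrices for preconditioning or aggregation [8], [9].

The closest global result that we know is by Semenov, Jaggi and Doikov [7]. They analyze regularized Newton methods with approximate Hessians, and obtain linear convergence for logistic regression with outer products when the optimal loss is negligible. Our rate depends on the model error instead. With noisy labels, the optimal loss can be of order one while $\beta=0$.

Fast Newton-type methods are known under quasi-self-concordance [14], [15], [16], and distributed Newton methods can exploit similar local data [17]. These methods use Hessians or Hessian–vector products. The ball method of [16] has a better dependence on the radius in its oracle model. Lemma 1(c) derives the stability that we need from normalization and convexity, without a third-derivative assumption. To our knowledge, the dependence of the round complexity on $\beta$ had not been determined.

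Several of our tools are established. The optimization components come from [18]–[20]. The trade-off between low-rank preconditioning and acceleration appears in [10], which obtains a cube-root rate for Hessians of bounded trace. Theorem 3 embeds the split chain of [12], with the random hiding of [13], into normalized likelihoods. Theorem 4 uses Gaussian conditioning in the spirit of [21].

## VI. Conclusions

Gradient outer products let the aggregator go below the usual round lower bound for convex learning. For convex losses, the saving is governed by how well the model fits the data distribution. For a correct model, the dependence on accuracy becomes polylogarithmic, with no additional computation on the devices.

The results require fresh samples and a convex risk, so they do not cover general neural networks. The optimal dependence on $R$ remains open for convex losses with $\beta$ of order $\epsilon$ or smaller. The optimal dependence on $N$ remains open outside the range in Remark 3.

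## Appendix: Proofs

We use the following known results.

**Fact 1** [20]. Let $\varphi$ be $\mu$-strongly convex and $M$-smooth on a closed convex set, in a norm $\|\cdot\|_B$. Suppose unbiased gradients have variance at most $s^2$ in the dual norm, and the initial gap is at most $\Delta$. Multistage accelerated SGD returns a feasible point with expected gap at most $\delta'$, after a predetermined number
$$\mathcal O\big(\sqrt{M/\mu}\,\log(2+\Delta/\delta')+s^2/(\mu\delta')\big)$$
of queries at feasible points.

**Fact 2** [22, Thm. 7.7.1]. Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le b$ and $\sum_j\mathbb EX_j^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

**Fact 3** [23]. A sum of $E$ independent centered vectors, each of norm at most $b$, has norm at least $t$ with probability at most $2e^{-t^2/(2Eb^2)}$.

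**Fact 4.** Let $X$ be an $m\times d$ standard Gaussian matrix with $d\ge m+2$. Its singular values lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [24]. The inverse Wishart mean is $\mathbb E(XX^\top)^{-1}=I/(d-m-1)$.

### A. Proof of Theorem 1

Define

$$
\Psi_k=\frac{f(w_k)-f^\star}{\theta_k}+\frac{\|v_k-w^\star\|^2}{2R^2}.
$$

Since $f$ is 1-Lipschitz, $\Psi_0\le3/2$. Call stage $k$ *good* if $\Psi_k\le20$ and $B_k$ satisfies (4) at $(w_k,\gamma_k)$. In Steps 1–3, we condition on the history through the construction of $B_k$ and assume that the stage is good.

**Step 1: the exact subproblem.** Let $\bar v$ minimize $\varphi_k$ over $\mathcal W$. Strong convexity of $\varphi_k$ and convexity of $f$ give

$$
\varphi_k(\bar v)+\frac{\|\bar v-w^\star\|^2}{2R^2}\le\varphi_k(w^\star)\le\Psi_k. \tag{6}
$$

Write $u(v)=(1-a_k)w_k+a_kv$. Then $\|u(v)-w_k\|\le r_k$ for all $v\in\mathcal W$. By (6), $f(u(\bar v))-f^\star\le20\theta_k$. Lemma 3(i) therefore gives $\bar v\in\mathcal V_k$.

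**Step 2: the cost of one run.** Put $\alpha=a_k^2/\theta_{k+1}$. Then

$$
\nabla^2\varphi_k(v)=\alpha\big(H(u(v))+\lambda'I\big),\qquad \lambda'=4\theta_{k+1}/r_k^2\in[2\lambda_k,4\lambda_k].
$$

Since $H\succeq0$ and $\lambda_k\le\gamma_k$,

$$
\frac{\lambda_k}{\gamma_k}(H+\gamma_kI)\preceq H+\lambda'I\preceq4(H+\gamma_kI).
$$

By Lemma 3(ii), Fact 1 applies on $\mathcal V_k$ with $M=4C_2\alpha$ and $\mu=\alpha\lambda_k/(C_2\gamma_k)$.

The average message is unbiased for $\nabla f$, with variance at most $\sigma^2=1/(N\bar E)$. As $B_k\succeq\gamma_kI$, we may take $s^2=\alpha\sigma^2/(\theta_{k+1}\gamma_k)$. We may also take $\Delta=41$, because $\varphi_k\ge0$ and $\varphi_k(w_k)\le41$. Run $j$ thus costs

$$
\mathcal O\left(L\sqrt{\gamma_k/\lambda_k}+\frac{2^j\sigma^2}{\lambda_k\theta_k\delta}\right) \tag{7}
$$

rounds. Euclidean strong convexity of $\varphi_k$ gives

$$
\mathbb E\|v^{(j)}-\bar v\|^2\le2R^22^{-j}\delta. \tag{8}
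$$

**Step 3: the change in potential.** Let $\hat v$ be the point projected in Algorithm 1. For the analysis, suppose all runs are executed before the coins are drawn. Given the runs, $\hat v$ has mean $v^{(L)}$ and variance $\sum_j(2^j-1)\|v^{(j)}-v^{(j-1)}\|^2$.

By (8), $\mathbb E\|v^{(j)}-v^{(j-1)}\|^2\le12R^22^{-j}\delta$. Using $2^{-L}=\delta/2$, we obtain

$$
\|\mathbb E\hat v-\bar v\|\le R\delta,\qquad \mathbb E\|\hat v-\bar v\|^2\le(2+12L)R^2\delta .
$$

Projection does not increase the distance to $w^\star$, so

$$
\mathbb E\frac{\|v_{k+1}-w^\star\|^2}{2R^2}\le\frac{\|\bar v-w^\star\|^2}{2R^2}+(2+6L)\delta .
$$

Moreover,
$$\mathbb E\frac{f(w_{k+1})-f^\star}{\theta_{k+1}}\le\mathbb E\varphi_k(v^{(0)})\le\varphi_k(\bar v)+\delta.$$
Adding these inequalities and applying (6) yields

$$
\mathbb E\Psi_{k+1}\le\Psi_k+9L\delta\le\Psi_k+\frac1{2S}. \tag{9}
$$

**Step 4: accuracy.** Let $\tau$ be the first stage that is not good, with $\tau=S$ if all stages are good. Summing (9) up to $\tau$ gives $\mathbb E\Psi_\tau\le2$. Hence $\Pr(\Psi_\tau>20)\le0.1$.

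By Lemma 2 with $p=1/(10S)$, some $B_k$ violates (4) with probability at most $0.1$. Outside these two events, $\tau=S$ and $f(w_S)-f^\star\le20\theta_S\le\epsilon$.

**Step 5: the number of rounds.** For $k<S$, we have $\theta_k>\epsilon/20$, $\lambda_k\ge c\epsilon^q$ and $r_k\ge c\epsilon^{(1-q)/2}$. Consequently,

$$
S=\tilde{\mathcal O}(R\epsilon^{-(1-q)/2}),\qquad 1/\delta=\tilde{\mathcal O}(S).
$$

Building $B_k$ takes $\tilde{\mathcal O}(1+1/(N\gamma_k))$ rounds. Run $j$ is executed with probability at most $2^{1-j}$, and its length (7) is predetermined whether or not the stage is good. By the choice of $\gamma_k$, the expected cost of each stage is

$$
\tilde{\mathcal O}\left(1+(\beta/\epsilon)^{q/2}+(N\epsilon^q)^{-1/3}+\frac{S\sigma^2}{\epsilon^{1+q}}\right).
$$

Multiplying by $S$ gives (5) in expectation. The total exceeds ten times its mean with probability at most $0.1$. Both accuracy and the round bound therefore hold with probability at least $0.7$. ∎

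### B. Proof of Theorem 2

Only the variance and the cost of building $B_k$ change. Let $h_i(u)$ be the Hellinger distance between $\mathcal P$ and $\mathcal Q_u$ conditioned on device $i$. Then $\frac1N\sum_ih_i(u)^2=h(u)^2$.

By (1), the gradient has mean zero under the model. The $L^1$ distance is at most twice the Hellinger distance, so $\|\nabla F_i(u)\|\le2h_i(u)$. The average of $K$ messages therefore has variance at most $(1/\bar E+4h(u)^2)/K$.

In a good stage, every query has $h(u)^2\le C(\theta_k+\beta)$. For $\theta_k\le1$, this follows from Lemma 3(ii) and $\gamma_k=\theta_k^q+\beta^q$. For $\theta_k>1$, it follows from $h^2\le2$. Steps 1–4 of Appendix A thus apply with

$$
\sigma^2=C(1/\bar E+\theta_k+\beta)/K.
$$

Building $B_k$ takes $\tilde{\mathcal O}(1+1/(K\lambda_k))$ rounds. Each stage then has expected cost

$$
\tilde{\mathcal O}\left(1+(\beta/\epsilon)^{q/2}+\frac{S(\epsilon+\beta+1/\bar E)}{K\epsilon^{1+q}}\right).
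$$

Multiplying by $S$ and applying Markov's inequality completes the proof. ∎

### C. Proof of Theorem 3

**A hidden chain.** Let $\mathcal W$ be the centered ball of radius $R/2$. Set

$$
m=\max\{T+1,\lceil R\rceil\},\qquad s=\frac R{2\sqrt m},\qquad \zeta=\frac s{5m}.
$$

Split the coordinates into $m$ blocks of size $d_0$. Let $b_j$ be supported on block $j$, with independent uniform entries $\pm d_0^{-1/2}$. Write $t_0(w)=s$ and $t_j(w)=\langle b_j,w\rangle$ for $j\ge1$.

Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\max\{0,1-||t|-3|\}$. This function is even, convex and $C^2$. It vanishes on $[-2,2]$, and satisfies $|\chi'|\le1$ and $\chi(4)=1$. For $a\in\{0,1\}$, put

$$
\psi_a(w)=\frac{\zeta^2}8\sum_{\substack{0\le j<m\\ j\equiv a\ (\mathrm{mod}\ 2)}}\chi\left(\frac{t_j(w)-t_{j+1}(w)}\zeta\right).
$$

Both functions are nonnegative and convex, and vanish at $w^\star=s\sum_jb_j\in\mathcal W$. The difference operator has norm at most 2, so

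$$
\|\nabla\psi_a\|\le\zeta\sqrt m/4\le1/2,\qquad \|\nabla^2\psi_a\|\le1/2 .
$$

If $|t_m(w)|<\zeta$, the $m$ differences sum to at least $4m\zeta$. Jensen's inequality then gives

$$
\psi_0(w)+\psi_1(w)\ge\frac{m\zeta^2}8=\frac{R^2}{800m^2}\ge c\omega. \tag{10}
$$

Assign each parity to at least a third of the devices, and record the parity in the covariate. In both instances below, the sample distribution is independent of the $b_j$. The losses of a device depend on the $b_j$ only through its function $\psi_a$.

Consider a modified execution in which round $t$ omits all chain terms with $j\ge t$. By induction, everything known before round $t$ depends on the chain only through $b_1,\dots,b_{t-1}$. During that round:

- A device of parity $t-1$ may learn $b_t$, but its omitted terms involve only $b_{t+1},b_{t+2},\dots$.
- A device of the other parity learns no new vector, and its omitted terms involve only $b_t,b_{t+1},\dots$.

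Each query is thus independent of the vectors in its omitted terms, and the output is independent of $b_m$. For $w\in\mathcal W$ independent of $b_j$, Hoeffding's inequality gives
$$\Pr(|t_j(w)|\ge\zeta)\le2e^{-d_0/(50m^3)}.$$
Take $d_0=\lceil50m^3\log(6m(NQT+1))\rceil$. With probability at least $2/3$, all omitted terms vanish near their queries and $|t_m(\hat w)|<\zeta$. On this event the true and modified executions coincide, and (10) holds at $\hat w$. By averaging, some fixed choice of the $b_j$ has the same guarantee.

**The case $q=1/2$.** Let the labels be uniform on $\{\pm1\}$, and let

$$
\ell(w;a,y)=\log\big(1+\exp(-y(\sqrt\beta+\psi_a(w)))\big).
$$

This is a normalized likelihood satisfying Assumption 1. The KL divergence on a device of parity $a$ is $\Gamma(\sqrt\beta+\psi_a(w))$, where $\Gamma(t)=\log\cosh(t/2)$.

The function $\Gamma$ is convex and increasing on $[0,\infty)$. Hence $f$ is convex and minimized at $w^\star$, where the divergence is at most $\beta/8$. Since $\Gamma'(t)\ge t/6$ on $[0,2]$,

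$$
\Gamma(\sqrt\beta+t)-\Gamma(\sqrt\beta)\ge(2\sqrt\beta\,t+t^2)/12\qquad(0\le t\le1).
$$

By (10), one parity has $\psi_a(\hat w)\ge c\omega/2$. This proves the claim.

**The case $q=1$.** Let $d=md_0$, $\alpha=1/(2R\sqrt d)$, $\kappa=\alpha^2/10$ and $\phi_a=\kappa e^{-\psi_a}$. The label set is $\{0\}\cup\{\pm1\}^d$. Each covariate is *active* with probability $\pi=\beta/\log(1/\kappa)$.

On inactive covariates, both the model and the data have uniform labels. On active covariates, the true label is always $0$, and the model is

$$
p_w(0)=\phi_a(w),\qquad p_w(y)=(1-\phi_a(w))\prod_{l=1}^d\frac1{1+e^{-\alpha y_lw_l}}\quad(y\ne0).
$$

These probabilities sum to one. The loss at label $0$ is $\psi_a+\log(1/\kappa)$, which is convex.

For $y\ne0$, the product contributes a gradient of norm at most $1/2$ to the loss, and a Hessian between $\alpha^2I/5$ and $\alpha^2I/4$. Since $\|\nabla\phi_a\|,\|\nabla^2\phi_a\|\le\kappa\le1/40$, the first two derivatives of $-\log(1-\phi_a)$ have norm at most $2\kappa=\alpha^2/5$. Every loss is therefore convex and satisfies Assumption 1.

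The divergence at $w^\star$ is $\pi\log(1/\kappa)=\beta$, and

$$
f(w)-f^\star\ge\frac\pi3\big(\psi_0(w)+\psi_1(w)\big).
$$

Combining (10) with $\log(1/\kappa)=\mathcal O(\log(2RNQT))$ completes the proof. ∎

### D. Proof of Theorem 4

**The instance.** For a large absolute integer $C$, set

$$
T'=T+1,\quad k=NT,\quad n=CT'(N+T'),\quad m=n+k,\quad d=m+1+n/T'.
$$

Let $X$ be an $m\times d$ standard Gaussian matrix and $A=X/(8\sqrt n)$. Let $\mathcal W$ be the centered ball of radius $1/2$. There are no covariates. Labels lie on the unit sphere of $\mathbb R^m$, with density

$$
p_w(y)=\exp\big(\langle y,Aw\rangle-\Lambda(Aw)\big)
$$

relative to the uniform law. The log-normalizer $\Lambda$ is convex and radial.

Fix a unit vector $\mathbf e\in\mathbb R^m$ and $\tau=(2560T')^{-1/2}$. All devices draw labels with natural parameter $\tau\mathbf e$, independently of $X$. The model is correct at $w^\star=\tau A^+\mathbf e$, where $A^+$ is the pseudoinverse.

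By Fact 4, $\mathbb E\|w^\star\|^2=64\tau^2T'=1/40$. Thus $w^\star\in\mathcal W$ with probability at least $0.9$. If also $\|X\|\le4\sqrt n$, then $\|A\|\le1/2$, and Assumptions 1–3 hold with $q=1$ and $\beta=0$.

On this event, the model densities are at least $e^{-1/2}$ on $\mathcal W$. Their covariance matrices are therefore at least $e^{-1/2}I/m$, which gives

$$
f(w)-f^\star\ge\frac{\|Aw-\tau\mathbf e\|^2}{4m}. \tag{11}
$$

**Revealing the noise in advance.** Each message equals $A^\top(\nabla\Lambda(Aw)-\bar y)$, where $\bar y$ is a batch mean. Condition on all $k$ batch means and on the aggregator's randomness. Choose a $k$-dimensional subspace $U_0\perp\mathbf e$ such that $U_0+\mathbb R\mathbf e$ contains all the means. In bases adapted to $U_0$ and $X^\top U_0$,

$$
X=\begin{pmatrix}X_0&0\\Y&Z\end{pmatrix}.
$$

Reveal these bases, $X_0$ and $Y$. The block $Z$ remains standard Gaussian, of size $n\times n'$ with $n'=n+1+n/T'$. By Fact 4, for large $C$, with probability at least $0.9$,

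$$
\|X\|\le4\sqrt n,\qquad \sigma_{\min}(X_0)\ge\sqrt n/2. \tag{12}
$$

Write $w=(w',w'')$, and regard $\mathbf e$ as a vector in the second row block. Because $\Lambda$ is radial, all messages at $w$ are determined by the revealed data together with

$$
Z^\top\mathbf e,\qquad Zw'',\qquad Z^\top Zw'',\qquad Z^\top Yw'.
$$

**A certificate for the residual.** We maintain subspaces $U,V$ on which $Z^\top$ and $Z$, respectively, have been revealed, with $\mathbf e\in U$ and $ZV\subseteq U$. Each new direction is chosen from previously revealed data. By rotational invariance, the block of $Z$ between $V^\perp$ and $U^\perp$ therefore remains conditionally standard Gaussian.

We also maintain $u\in U$ such that

$$
\langle u,\mathbf e\rangle=1,\qquad b:=Z^\top u\perp V.
$$

Initially, $U=\mathbb R\mathbf e$, $V=\{0\}$ and $u=\mathbf e$, so $\mathbb E\|b\|^2=n'$.

Given a query with $w''\notin V$, let $v$ be its normalized component orthogonal to $V$. Reveal $Zv$, and let $g$ be its projection onto $U^\perp$. Then reveal

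$$
Z^\top g=\|g\|^2v+\|g\|\,\xi .
$$

Conditionally, $g$ and $\xi$ are independent standard Gaussians in $U^\perp$ and $(V+\mathbb Rv)^\perp$. Update

$$
u^+=u-\frac{\langle b,v\rangle}{\|g\|^2}g,\qquad b^+=b-\langle b,v\rangle v-\frac{\langle b,v\rangle}{\|g\|}\xi,
$$

and add $g$ to $U$ and $v$ to $V$. This preserves all the invariants. If $w''\in V$, skip the update. In either case, finish the round by adding $Yw'$ to $U$ and revealing its image. All messages of the round are now determined. Treat the output $\hat w$ as query number $T'$.

Before each update, $\dim U\le2T'$. Hence $\mathbb E\|g\|^{-2}\le1/n_0$, where $n_0=n-2T'-2$. For large $C$, $n'/n_0\le1+2/T'$. Conditionally on the past,

$$
\mathbb E\|b^+\|^2\le(1+2/T')\|b\|^2,\qquad \mathbb E\|u^+\|^2\le\|u\|^2+\|b\|^2/n_0 .
$$

Thus $\mathbb E\|b\|^2\le e^2n'$ throughout, and at the end $\mathbb E\|u\|^2\le1+2e^2T'\le16T'$. With probability at least $0.9$, $\|u\|^2\le160T'$.

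**Conclusion.** Put $s=8\tau\sqrt n$. Since $\hat w''\in V$, the certificate gives $\|Z\hat w''-s\mathbf e\|\ge s/\|u\|$. On the other hand, (12) gives

$$
\|Z\hat w''-s\mathbf e\|\le\|Y\hat w'+Z\hat w''-s\mathbf e\|+8\|X_0\hat w'\|\le9\|X\hat w-s\mathbf e\|.
$$

Therefore $\|A\hat w-\tau\mathbf e\|\ge\tau/(9\|u\|)$. By (11), with probability at least $0.7$, the instance is valid and

$$
f(\hat w)-f^\star\ge\frac{c}{mT'^2}\ge\frac{c'}{(N+T)T^3}.
$$

Averaging over $X$ yields a fixed valid instance with the claimed probability. ∎

### E. Proof of Key Lemmas

**Proof of Lemma 1.** Assumption 1 gives $p_u\le e^{\|u-w\|}p_w$. Together with the derivative bounds, this justifies differentiation under the integral, both in (1) and below.

For any measurable $\psi$ with $0\le\psi\le1$, the triangle inequality in $L^2$ gives

$$
\Big|\sqrt{\mathbb E_{\mathcal P}\psi}-\sqrt{\mathbb E_{\mathcal Q_w}\psi}\Big|\le h(w). \tag{13}
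$$

Taking $\psi=\langle\nabla\ell(w;z),v\rangle^2$ proves (a).

For (b), identity (1) gives $\|H(w)-J(w)\|\le\|\mathcal P-\mathcal Q_w\|_1\le2h(w)$. The second inequality follows from $p_u\le e^{\|u-w\|}p_w$, Minkowski's inequality, and $\|\nabla\ell(u;z)-\nabla\ell(w;z)\|\le\|u-w\|$.

For (c), convexity permits $\psi=v^\top\nabla^2\ell(w;z)v$ in (13). With (1), this proves the first claim. Next put $b=u-w$ and $j(t)=v^\top J(w+tb)v$. Taking derivatives at $w+tb$ and expectations under $\mathcal Q_{w+tb}$,

$$
j'(t)=\mathbb E\big[-\langle\nabla\ell,b\rangle\langle\nabla\ell,v\rangle^2+2\langle\nabla\ell,v\rangle\,v^\top\nabla^2\ell\,b\big].
$$

Since $0\preceq\nabla^2\ell\preceq I$, a second use of (1) gives

$$
\mathbb E(v^\top\nabla^2\ell\,b)^2\le\|b\|^2\,\mathbb E[v^\top\nabla^2\ell\,v]=\|b\|^2j(t).
$$

By Cauchy–Schwarz, $|j'(t)|\le3\|b\|j(t)$. Grönwall's inequality finishes the proof. ∎

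**Proof of Lemma 2.** Under either participation scheme, the matrices $Z_1,\dots,Z_n$ are independent and positive semidefinite. Their average mean is $G=G(w)$, and $\operatorname{tr}G\le1$.

The vector $E_i(g_i-g_i')$ is a sum of $E_i$ independent centered vectors of norm at most 2. Fact 3 gives

$$
\Pr(\operatorname{tr}Z_j>1+s)\le2e^{-s/4}.
$$

Take $s=16\log(4n/p)$ and $Z_j'=Z_j\mathbf 1\{\operatorname{tr}Z_j\le1+s\}$. With probability at least $1-p/2$, no matrix is truncated. Integrating the tail gives

$$
\|\mathbb E(Z_j-Z_j')\|\le(2s+10)e^{-s/4}\le1/n\le\gamma/4 .
$$

Put $W=(G+\gamma I)^{-1/2}$, $Y_j=WZ_j'W/n$ and $b=(1+s)/(n\gamma)$. Then $0\preceq Y_j\preceq bI$. For any fixed unit vector $v$,

$$
\sum_j\mathbb E(Y_j-\mathbb EY_j)^2\preceq V:=b(WGW+vv^\top).
$$

We have $b\le\|V\|\le2b$ and $\operatorname{tr}V/\|V\|\le1+1/\gamma\le1+n$. Also, $b\le17/(C_0\log(4n/p))$. For large $C_0$, Fact 2 with $t=1/4$ therefore has failure probability at most $p/2$.

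Adding the truncation bias gives $\|W(\hat G-G)W\|\le1/2$, which implies (4). ∎

**Proof of Lemma 3.** Write $A\asymp A'$ if each matrix is at most an absolute constant times the other. By (3), $h(w)^{2q}\le20\gamma$. Since $h^2\le\sqrt2\,h^{2q}$, Lemma 1(a) and (4) give $B\asymp J(w)+\gamma I$.

We always have $r\le1$, and $r^2\le\gamma$ when $q=1/2$. Lemma 1(b) or (c) therefore gives

$$
J(u)+\gamma I\asymp B\qquad\text{whenever }\|u-w\|\le r. \tag{14}
$$

The same lemma gives $H(u)\preceq2J(u)+2h(u)^{2q}I$, and this inequality also holds with $H$ and $J$ exchanged. Both matrices are positive semidefinite. Hence

$$
H(u)+\gamma I\asymp B\qquad\text{whenever }\|u-w\|\le r\text{ and }h(u)^{2q}=\mathcal O(\gamma). \tag{15}
$$

For (i), convexity bounds the excess risk by $20\theta$ on the segment $[w,u]$. By (3) and (15), the function $f+\frac\gamma2\|\cdot-w\|^2$ is $c$-strongly convex in $\|\cdot\|_B$ along this segment. Its values there lie between $f^\star$ and $f^\star+20\theta+\gamma r^2/2$. The midpoint inequality gives

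$$
\frac c8\|u-w\|_B^2\le20\theta+\frac{\gamma r^2}2\le21\gamma r^2,
$$

where we used $\theta=\lambda r^2\le\gamma r^2$. This fixes $C_1$.

For (ii), the derivative of $\sqrt{d\mathcal Q_{w+t(u-w)}}$ with respect to $t$ has $L^2$ norm $\frac12\|u-w\|_{J(w+t(u-w))}$. Integrating and using (14),

$$
h(u)\le h(w)+C\|u-w\|_B\le h(w)+C\sqrt{C_1\gamma r^2}.
$$

For both values of $q$, $(\gamma r^2)^q\le\gamma$. Thus $h(u)^{2q}=\mathcal O(\gamma)$, and (15) proves the remaining claim. ∎
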